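# History Generation in Trick-Taking Card Games: A Threshold for Softmax Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Search from a public belief state needs histories drawn according to the players' policies. Trick-taking card games have too many histories to list. Solinas et al. (2023) proposed a Markov chain for generating them and left its mixing time open.

We locate the boundary of efficient generation for softmax policies whose scores are linear in the player's hand. The deciding quantity is the *exposure*, the largest total squared weight that a player's decisions place on one card. With $n$ cards and exposure at most $c/\log^2 n$, histories can be generated in polynomial time at every public state. At exposure $C/\log^2 n$, generation is as hard as inverting a one-way function, even on average over the public states that the policy reaches. We also show that the original chain can need $\exp(\Omega(n/\log n))$ steps on the easy side of this boundary. Our algorithm uses a different chain, which redeals a constant number of cards at a time.

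## 1 Introduction

Subgame decomposition lets a search algorithm start in the middle of an imperfect information game, provided that it can reconstruct what may have happened so far. In two-player poker, the possibilities can be listed. In games such as Bridge and Oh Hell, their number grows exponentially with the deck, so they must be sampled.

Solinas et al. (2023) formalized this task as history filtering. They characterized when enumeration is efficient and gave a Markov chain that converges to the correct distribution over deals in trick-taking card games. They did not bound its convergence time. This left open the question behind their work: can generation be efficient in these games, where enumeration is not?

The answer must depend on the policy, since a player whose bids spell out a hash of her hand defeats any sampler. We answer the question for a standard family, in which players score their options by weighted point counts and choose by softmax. Our contributions are:

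1. A polynomial-time generator for every such policy of exposure at most $c/\log^2 n$. It respects hand sizes and void suits exactly.
2. A hardness result at exposure $C/\log^2 n$. It holds for typical play and assumes only that one-way functions exist.
3. A negative answer to the mixing question for the original chain.

## 2 Background

### 2.1 Trick-Taking Card Games and Joint Ranges

A trick-taking card game (TTCG) uses cards $1,\dots,n$, with $n\ge2$, divided into suits. They are dealt uniformly at random, in prescribed numbers, to $N\ge2$ **holders**: the players, and possibly a stock that never acts. Every later action is public. An action is either a **call**, such as a bid, or the play of a card. The **public state** $S$ is the sequence of actions so far. It determines who acts and which calls are legal. Together with the suits a player holds, it also determines which suits she may play. A game has at most $n^2$ decisions, each with at most $n^2$ actions.

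A card is **hidden** if it has not been played. A history consistent with $S$ is specified by a **deal** $\sigma$, which maps each hidden card to its holder. For a joint policy $\pi$, the **joint range** is the distribution $\mu_S(\sigma)=P^\pi(\sigma\mid S)$.

### 2.2 Markov Chains and Log-Concavity

We write $d_{TV}$ for total variation distance and $|\cdot|$ for Euclidean length. The **mixing time** of a chain is the number of steps needed to come within $1/4$ of stationarity from the worst start. Suppose a chain is reversible for $\mu$ and has nonnegative eigenvalues and spectral gap $\gamma$. Then its distance from $\mu$ after $t$ steps from $\sigma$ is at most $\mu(\sigma)^{-1/2}(1-\gamma)^t$.

We use the Prékopa–Leindler inequality (Prékopa, 1973). If nonnegative measurable functions on $\mathbb R^d$ satisfy $H(\frac{x+y}2)^2\ge F(x)G(y)$ for all $x,y$, then $(\int H)^2\ge\int F\int G$. In particular, integrating out some variables of a log-concave function leaves a log-concave function.

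### 2.3 Inference, Sampling, and Hardness

Card-playing programs have reweighted sampled deals by their reach probabilities (Rebstock et al., 2019). Other systems train generative belief models (Kubicek et al., 2026). We know of no earlier polynomial-time guarantee for the joint range under softmax policies.

The closest sampling theory concerns Ising models, whose log-probabilities are quadratic. Eldan et al. (2022) prove rapid mixing when the interaction matrix has a narrow spectrum. Koehler et al. (2022) allow negative outliers at a cost exponential in their total size, and Mikulincer and Sohn (2025) allow one large negative outlier. Guo et al. (2026) give another spectral criterion. Barvinok (2021) counts 0–1 vectors with sparse quadratic penalties in quasi-polynomial time. A joint range has a non-quadratic log-probability, whose Hessian can have many large eigenvalues. It also has exact hand-size constraints among several holders.

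Our upper bound borrows duplicate variables from statistical mechanics (Lebowitz, 1974), also used for covariance bounds by Paliy and Sohn (2026). It uses the perceptron covering argument (Zhang, 2002), random pairings of edges (Kannan et al., 1999), and the passage from covariance bounds to spectral gaps (Alev and Lau, 2020; Anari et al., 2020).

Our lower bound uses the masking technique of Beaver (1991). It exploits the periodic trace that a lattice leaves under noise, as in Micciancio and Regev (2007). Gupta et al. (2024) derive hardness of posterior sampling from one-way functions in a different model.

## 3 History Generation under Softmax Policies

### 3.1 Family of Policies

Fix a partition of the deck into $\kappa$ **groups**, each contained in a suit. The groups may be the suits themselves, or bands of ranks within them. The **shape** of a hand is its number of cards in each group. A **shape assignment** gives the shape of every holder's hidden cards. We treat $N$ and $\kappa$ as constants.

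**Definition 1 (Softmax policy).** At each decision, a player with current hand $H$ has a menu of distinct options. Each option is a legal call, or a group from which she can legally play. Option $a$ has score
$$z_a=\theta_a(0)+\sum_{c\in H}\theta_a(c),\qquad |\theta_a(0)|\le n^2,$$
and is chosen with probability proportional to $e^{z_a}$. From a chosen group she plays either a uniformly random card that she holds, or the first card that she holds in a specified order. The menu, the coefficients and the card rule are arbitrary polynomial-time functions of the public state and the shape of $H$.

For example, a neural network may read the public state and the suit lengths, and output the point counts for the next decision. The family contains uniform random play. It also contains softmax over all legal cards when cards in a group share a score: add the logarithm of the group's count to $\theta_a(0)$.

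**Definition 2 (Exposure).** Given a history, a player and a card $c$, sum $\theta_a(c)^2$ over all options at all of her decisions in that history. The exposure of $\pi$ is the maximum of this sum over histories, players and cards.

Exposure limits the influence of a single card, but the hand as a whole can still have a strong effect. With $T$ binary decisions, exposure $c/\log^2n$ permits weights of order $1/(\sqrt T\log n)$ on every card. A score can then vary by about $\sqrt{n/T}/\log n$ over random deals.

### 3.2 Problem Variants

A **generator** takes $S$ and returns a random deal. Its error at $S$ is the total variation distance between its output and $\mu_S$.

1. **Worst-case generation** requires small error at every reachable $S$.
2. **On-policy generation** requires small expected error when $S$ is produced by playing $\pi$ for a given number of steps.

Self-play search needs only the second variant. We prove our upper bound for the first and our lower bound for the second. Proofs are given in the supplementary material.

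## 4 Complexity of Generating Histories

### 4.1 Efficient Generation at Low Exposure

Let $c_N=10^{-6}4^{-N}$.

**Theorem 1.** *For softmax policies of exposure at most $c_N/\ln^2n$, there is a generator with error at most $\delta$ at every reachable public state and running time polynomial in $n$ and $1/\delta$. In such time, $P^\pi(S)$ can also be estimated within a factor $1\pm\delta$, with probability at least $1-\delta$.*

### 4.2 On-Policy Hardness at High Exposure

Recall that a polynomial-time function $g$ is **one-way** if no randomized polynomial-time algorithm finds a preimage of $g(x)$, for uniform $x$, with non-negligible probability.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If one-way functions exist, then there is a family of two-player, two-suit TTCGs, with full-support softmax policies of exposure at most $C/\ln^2n$, for which no polynomial-time generator has on-policy error at most $1/2$ at the end of the auction.*

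Together, the theorems place the threshold at $\Theta(1/\log^2n)$ for both variants.

The obstacle in Theorem 2 is that each call is a noisy monotone function of a point count, and no card may carry much weight. However, card counts are integers. Many weak calls together can therefore reveal how far a point count is from an integer, while revealing almost nothing else about it. Write $\langle z\rangle$ for the distance from $z$ to the nearest integer.

**Lemma 1 (Integer test).** *Suppose a player holds each card independently with probability $1/2$. Let $m$ be large, $w=20/\lfloor\ln m\rfloor$, and $\varepsilon,\delta\in(0,1/2]$. There are $K,P\le\mathrm{poly}(m/(\varepsilon\delta))$ and a test with the following properties.*

*The test takes an affine function $Z$ of the hand. It uses $2KP$ fresh cards and makes $2K$ binary softmax calls, which determine whether it accepts. Each fresh card receives exposure $2w^2$. In each call, any other card has weight $-w$ times its coefficient in $Z$. The distribution $Q_z$ of the calls given $Z=z$ satisfies:*

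*(a) $d_{TV}(Q_z,Q_{\langle z\rangle})\le\delta$ whenever $|z|\le m^4$.*

*(b) $d_{TV}(Q_z,Q_{z'})\le K|z-z'|$.*

*(c) The test accepts with probability at least $1-\delta$ for $0\le z\le\varepsilon^2/m$, and at most $\delta$ for $\varepsilon\le z\le1/2$.*

With this test, a player can evaluate any circuit on a secret input encoded in her hand and announce only the output.

## 5 MCMC History Generation in Trick-Taking Card Games

### 5.1 Slow Mixing of the TTCG Gibbs Sampler

The sampler of Solinas et al. (2023) draws a proposal $\sigma'$ uniformly from $\Omega_\sigma$, the set of all deals whose suit lengths are adjacent to those of $\sigma$. It accepts with probability
$$\min\left\{1,\frac{\mu_S(\sigma')|\Omega_\sigma|}{\mu_S(\sigma)|\Omega_{\sigma'}|}\right\}.$$
A proposal discards everything that the current deal records about individual cards. The chain can therefore remain at a likely deal for a very long time.

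**Theorem 3.** *Let $4\mid n$, $\eta\in(0,1]$, and $T=2\lfloor n/(4\lceil2/\sqrt\eta\rceil)\rfloor$. There is a two-player, two-suit TTCG with a full-support softmax policy of exposure at most $\eta$ such that, at every public state ending the auction, this sampler has mixing time at least $(3/2)^T/(4n)$.*

At $\eta=c_2/\ln^2n$, the bound is $\exp(\Omega(n/\log n))$.

### 5.2 The Redeal Sampler

Fix $S$ and a shape assignment $A$ of positive probability. The **redeal sampler** repeats two steps:

1. Choose $2^N$ hidden cards uniformly at random, or all of them if there are fewer.
2. Resample their holders from $\mu_S(\cdot\mid A)$, conditional on the holders of the other cards.

Each transition needs a constant number of unnormalized reach probabilities.

**Theorem 4.** *At exposure at most $c_N/\ln^2n$, the redeal sampler has spectral gap at least $1/(4n^{2^N})$. This remains true after conditioning on the holders of any set of cards.*

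The generator of Theorem 1 uses this chain to estimate the weights of the polynomially many shape assignments. It then selects one and samples within it.

### 5.3 Mixing Analysis

Theorem 4 rests on three lemmas. Call $L:\mathbb R^d\to(0,\infty)$ a **smoothed likelihood** if $L(z)=\mathbb E\,\varphi(z+g)$, where $\varphi$ is bounded and log-concave and $g$ is standard Gaussian. The first lemma says that softmax behaves as if its scores contained a little Gaussian noise.

**Lemma 2.** *Let $\ell(z)=e^{z_1}/\sum_ae^{z_a}$ have at most $n^2$ arguments, and let $\rho^2=1/(384\ln n)$. There is a smoothed likelihood $L$ with $|L(z/\rho)/\ell(z)-1|\le4n^{-5}$ for all $z$.*

The second says that smoothed likelihoods cannot create large collective fluctuations among signs that individually have little influence.

**Lemma 3.** *Let $L$ be a smoothed likelihood. Let $B$ have $m\le n$ columns, each of squared length at most $1/(1600\ln n)$. If $\xi\in\{\pm1\}^m$ has probability proportional to $L(B\xi)$, then $\operatorname{Var}(a\cdot\xi)\le2|a|^2$ for all $a$.*

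Each of these lemmas accounts for one logarithm in the threshold. The third converts a pair of deals into signs, with no remaining constraint on hand sizes.

**Lemma 4 (Short rings).** *There is a randomized procedure that takes two deals $\sigma,\tau$ with the same shape assignment and outputs a record. The record partitions the cards on which they differ into sets, called rings, of size at most $2^{N-1}$. Exchanging $\sigma$ and $\tau$ on a ring preserves their shape assignment. The inputs that can produce a given record are exactly those obtained from one another by such exchanges, and all of them produce it with the same probability.*

## 6 Discussion and Conclusions

For softmax policies, efficient generation extends to exponentially large public states, and it ends at exposure $\Theta(1/\log^2n)$. Restricting attention to typical play changes this threshold by at most a constant factor.

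The results have limits. They are asymptotic, and our constants give no useful guarantee for 52 cards. The running-time exponent grows with $N$ and $\kappa$. Definition 1 excludes a separate score for every playable card, as well as general nonlinear dependence on the hand. Finally, the policy in Theorem 2 is built to conceal information during a long auction. Whether policies learned through self-play stay tractable above the threshold is open.

## Supplementary Material: Proofs of Theorems

Auxiliary notation is local to each proof.

### Proof of Lemma 1

Divide the fresh cards into $K$ blocks of $2P$ cards. For each block, let $s$ be the number held minus $P$. The player makes two calls, each scoring "high" as $w(s-Z)$ and "low" as $0$. This gives the stated weights.

Let $F(t)=1/(1+e^{-t})$ and $f=F'=F(1-F)$. Property (b) follows from $F'\le1/4$ and $w\le1$.

The distribution of $s$ is $D(s)=4^{-P}\binom{2P}{P+s}$. It satisfies
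$$D(0)(1-s^2/P)\le D(s)\le D(0),\qquad D(0)=\Theta(P^{-1/2}).$$
Given $Z=z$, the outcomes (high, low) and (low, high) each have probability
$$p(z)=\sum_sD(s)f(w(s-z)).$$

**Property (c).** The Fourier transform of $f$ is $\pi\omega/\sinh(\pi\omega)$. Poisson summation gives
$$W(z):=\sum_{s\in\mathbb Z}f(w(s-z))=\frac1w\Big(1+2\sum_{k\ge1}r_k\cos2\pi kz\Big),\qquad r_k=\frac{2\pi^2k/w}{\sinh(2\pi^2k/w)}.$$
Here $r_k>0$ and $r_1\ge e^{-2\pi^2/w}\ge1/m$. Hence $W(z)\le W(0)-16z^2/m$ for $|z|\le1/2$. Comparing the sum with an integral gives $W(0)\le2/w$.

For $\varepsilon\le z\le1/2$, it follows that
$$p(z)\le D(0)\big(W(0)-16\varepsilon^2/m\big).$$
In the other direction, $p(0)\ge D(0)(W(0)-O(w^{-3}/P))$. Also $p(z)\ge(1-w|z|)p(0)$, because $|(\ln f)'|\le1$. For $P$ a sufficiently large polynomial and $0\le z\le\varepsilon^2/m$, we obtain
$$p(z)\ge D(0)\big(W(0)-3\varepsilon^2/m\big).$$

The test accepts if the frequency of (high, low) exceeds $D(0)(W(0)-9\varepsilon^2/m)$, computed to within $D(0)\varepsilon^2/m$. This frequency has variance at most $2D(0)/(wK)$. Chebyshev's inequality proves (c) for $K=\lceil m^3\sqrt P/(\varepsilon^4\delta)\rceil$.

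**Property (a).** Measure Hellinger distance as the Euclidean distance between square roots of probability vectors. We have
$$\sum_s\big(\sqrt{D(s)}-\sqrt{D(s+1)}\big)^2\le\sum_s\frac{(D(s)-D(s+1))^2}{D(s)+D(s+1)}=\frac2{2P+1}.$$
Shifting $z$ by an integer $j$ is equivalent to shifting $s$. It therefore moves the outcome distribution of one block by Hellinger distance $O(|j|/\sqrt P)$.

Now let $|z|\le1/2$, and compare $z$ with $-z$. By symmetry $p(z)=p(-z)$, and this value is $o(1)$. The probability that the first call is high decreases in $z$ and equals $1/2$ at $0$. By the shift bound, it is $1/2+O(P^{-1/2})$ on $[-1,1]$. So (high, high) and (low, low) have probabilities $1/2+o(1)$, which change by $O(P^{-1/2})$ under reflection. The Hellinger distance is again $O(P^{-1/2})$.

Squared Hellinger distance is subadditive over independent blocks. Thus $d_{TV}(Q_z,Q_{\langle z\rangle})=O(m^4\sqrt{K/P})$. Since $K$ grows only as $\sqrt P$, a sufficiently large polynomial $P$ makes this at most $\delta$. ∎

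### Proof of Theorem 2

Let $g$ be one-way. Take a polynomial-time constructible NAND circuit for it, and let $m$ be its total number of inputs, gates and outputs. All polynomials in $m$ below have absolute degree.

**Step 1: A protocol with an oracle.** Suppose an oracle holds $m^2$ independent uniform secrets in $\mathbb F_3$. It answers whether a given affine form in the secrets is zero. Three queries *open* a form, meaning that they reveal its value.

To obtain an input bit, ask whether a fresh secret equals $2$, and keep it if it does not. Repeating this produces a uniform input $x$.

To obtain a mask, take three fresh secrets $J_1,J_2,J_3$. Ask whether each equals $2$ and whether their sum is $1$. Keep them if none equals $2$ and the sum is $1$, which has probability $1/9$. A kept triple is uniform over the three unit vectors. Hence $u=J_2-J_3$ is uniform in $\mathbb F_3$, and $u^2=J_2+J_3$ is also a linear form. With probability $1-o(1)$, there are enough secrets for the input and for one mask per gate.

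Represent every wire by an affine form. If the inputs of a gate sum to $y$, its output is $1-y+y^2$. Open $d=y-u$ for that gate's mask. Then $y^2=d^2+2du+u^2$ is a known affine form. Finally, open the output wires.

The protocol makes at most $m^3$ queries. The answers in the selection phase are independent of the kept inputs and masks. Given $x$, the opened values $d$ are independent and uniform. So all answers can be simulated efficiently from $g(x)$ alone.

**Step 2: The policy.** For now, let player 1 hold each card independently with probability $1/2$. We use two versions of Lemma 1, with fresh cards for every test.

- A *query test* has $\varepsilon=1/3$ and $\delta=m^{-4}$. Write $K_q$ for its value of $K$.
- A *screening test* has $\varepsilon=\varepsilon_0:=1/(m^6K_q)$ and $\delta=1/(mG)$, where $G=m^4/\varepsilon_0^2$.

Let $M$ be the total number of calls in $G$ screening tests and $m^3$ query tests. Set aside $G$ disjoint candidate blocks of $2m^2M^2$ cards each. For block $j$, let $t_j$ be the number held minus $m^2M^2$, and write
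$$Y_j=t_j/M=I_j+o_j,\qquad I_j\in\mathbb Z,\quad o_j\in[-1/2,1/2).$$

The player screens every $Y_j$ and keeps the first $m^2$ accepted blocks. Their residues $I_j\bmod3$ serve as the secrets. She then runs Step 1. To query a form with coefficients $a_j\in\{0,1,2\}$, she applies the query test to
$$Z=\tfrac13\Big(a_0+\sum_ja_jY_j\Big),$$
and treats acceptance as the answer "zero". She stops if blocks or secrets run out. The choice of each test depends only on earlier calls, so this is a softmax policy.

A candidate card has weight at most $w/M$ in absolute value in each of at most $M$ calls. The exposure is therefore at most $2w^2$ on every history.

For an absolute constant $A$, the policy uses at most $m^A$ cards and calls. Take a deck of $n=4m^{3A}$ cards in two equal suits, and deal half to each player. Ownership of the cards used is then within $O(m^{2A}/n)=o(1)$ of independent fair bits. The constant terms of the scores are at most $n^2$ in absolute value, and $2w^2\le C/\ln^2n$ for an absolute $C$. Pad the auction to $M$ calls with uniform calls, and let subsequent card play be uniform.

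**Step 3: The calls simulate the oracle.** We make the following changes to the experiment. Each costs $o(1)$ in total variation for the joint distribution of the calls and the residues.

First, make card ownership independent. By Hoeffding's inequality, each $|Y_j|$ exceeds $m^2$ with probability at most $2e^{-m^2}$. Outside these events, every tested value has absolute value at most $m^4$.

Second, draw the calls of screening test $j$ from $Q_{|o_j|}$. By (a), the total cost is at most $1/m$. By (c), all accepted blocks have $|o_j|<\varepsilon_0$, except with probability at most $1/m$.

Third, draw each query's calls from $Q_0$ if its form vanishes, and from $Q_{1/3}$ otherwise. The true $\langle Z\rangle$ is within $m^2\varepsilon_0$ of the value used. By (a) and (b), each query costs at most $2m^{-4}$. By (c), all verdicts are correct except with probability at most $1/m$.

The experiment now depends on $t_j$ only modulo $3M$. Every nontrivial Fourier coefficient of $t_j\bmod3M$ has modulus at most
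$$\cos(\pi/(3M))^{2m^2M^2}\le e^{-m^2}.$$
As the last change, make $t_j\bmod3M$ uniform. Then $I_j\bmod3$ is uniform and independent of $o_j$. Moreover, $|o_j|\le\varepsilon_0^2/m$ has probability at least $\varepsilon_0^2/m$. Blocks pass screening independently, and at least $m^3/2$ pass in expectation. So at least $m^2$ pass with probability $1-o(1)$.

In the resulting experiment, screening is independent of the secrets. The later calls depend on the secrets only through the oracle's answers. By Step 1, there is therefore an efficient simulator with the following behavior. Given $g(x)$ for uniform $x$, it outputs a public state within $o(1)$ of the real distribution, and the output opened in that state is $g(x)$ with probability $1-o(1)$.

**Step 4: Inversion.** Given $S$ and a deal $\sigma$, let $x(S,\sigma)$ consist of the residues of the blocks chosen as inputs. Call $\sigma$ *valid* for $S$ if this is a bit string that $g$ maps to the output opened in $S$. By Step 3, the true deal is valid with probability $1-o(1)$.

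Replacing the true deal by a sample from $\mu_S$ preserves the joint distribution of state and deal. A generator with on-policy error at most $1/2$ thus returns a valid deal with probability at least $1/2-o(1)$. Running it on the simulated state and reading off $x(S,\sigma)$ inverts $g$ with probability at least $1/2-o(1)$, a contradiction. ∎

### Proof of Theorem 3

Use two equal suits and deal half the deck to each player. Let $k=\lceil2/\sqrt\eta\rceil$. In each suit, choose $T/2$ pairs $(A_t,B_t)$ of $k$-card sets, with all sets disjoint. Player 1 makes $T$ binary calls. Call $t$ scores "high" as $\sqrt\eta\,(|H\cap A_t|-|H\cap B_t|)$ and "low" as $0$. Card play is uniform. The exposure is at most $\eta$.

Exchanging $A_t$ with $B_t$ reverses the probabilities for call $t$ alone. Hence every call sequence $S$ has probability $2^{-T}$.

Define $\sigma$ by giving player 1 the set $A_t$ if call $t$ was high, and $B_t$ otherwise. Give the other set to player 2, and split the rest of each suit equally. Under $\sigma$, each observed call has probability at least $1/(1+e^{-2})>3/4$. Therefore
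$$\frac{(3/2)^T}{\binom n{n/2}}\le\mu_S(\sigma)\le\frac{2^T}{\binom n{n/2}}\le\frac12.$$

Adjacency of suit lengths is symmetric. So for each $\sigma'\in\Omega_\sigma$, the set $\Omega_{\sigma'}$ contains all deals with the suit lengths of $\sigma$. There are $\binom{n/2}{n/4}^2\ge\binom n{n/2}/n$ of these. The probability of leaving $\sigma$ is thus at most
$$\sum_{\sigma'\in\Omega_\sigma}\frac{\mu_S(\sigma')}{\mu_S(\sigma)|\Omega_{\sigma'}|}\le n(2/3)^T.$$
After fewer than $(3/2)^T/(4n)$ steps from $\sigma$, the chain is still there with probability greater than $3/4$. Its distance from $\mu_S$ then exceeds $1/4$. ∎

### Proof of Lemma 2

Let $U,V$ be independent $N(0,\rho^2I)$ vectors. The function $\ell$ is holomorphic where all imaginary parts lie in $(-\pi/2,\pi/2)$. Define
$$\varphi(z)=\mathbb E\big[\ell(z+iV)\,\mathbf 1\{\|V\|_\infty\le1/4\}\big].$$
This is real by symmetry.

**Log-concavity.** Let $p$ be the softmax distribution at $z$, and put $M=\sum_ap_ae^{iV_a}$. When $\|V\|_\infty\le1/4$, we have $\cos\frac14\le|M|\le1$ and $|\arg M|\le1/4$. Up to a positive constant, $\varphi=\ell R$, where
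$$R=\mathbb E\big[e^{iV_1}/M\ \big|\ \|V\|_\infty\le1/4\big]\in\big[\cos\tfrac12,\,2\big].$$

Differentiate in a direction $h$. Write $\bar h$ and $v$ for the mean and variance of $h_a$ under $p$. Then
$$(\ln\ell)''=-v,\qquad p_a'=p_a(h_a-\bar h),\qquad p_a''=p_a\big((h_a-\bar h)^2-v\big).$$
Both $p'$ and $p''$ sum to zero, and $|e^{iV_a}-1|\le1/4$. Hence $|M'|\le\sqrt v/4$ and $|M''|\le v/2$. It follows that
$$(\ln R)''\le\frac{|R''|}R\le\frac v{\cos\frac12}\left(\frac1{2\cos^2\frac14}+\frac1{8\cos^3\frac14}\right)\le v.$$
So $\varphi$ is bounded and log-concave. Define the smoothed likelihood $L$ by $L(z/\rho)=\mathbb E\,\varphi(z+U)$.

**Approximation.** Let $E$ be the event that $|U_a+iV_a|\le1/4$ for all $a$. Then $\Pr(E^c)\le n^2e^{-1/(32\rho^2)}=n^{-10}$. The mean value property in each complex coordinate gives
$$\mathbb E[\ell(z+U+iV)\mathbf 1_E]=\ell(z)\Pr(E).$$
Whenever $\|V\|_\infty\le1/4$, Jensen's inequality gives
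$$|\ell(z+U+iV)|\le2\ell(z+U)\le2\ell(z)e^{U_1-\sum_ap_aU_a}.$$
The last expression has $L^2$ norm at most $2e^{2\rho^2}\ell(z)\le3\ell(z)$. By Cauchy–Schwarz, the relative error is at most $n^{-10}+3n^{-5}\le4n^{-5}$. ∎

### Proof of Lemma 3

We first treat a symmetric Gaussian weight.

**Claim.** *Let $B$ have columns $b_1,\dots,b_m$, with $m\le n$ and $|b_r|^2\le\eta:=1/(800\ln n)$. If $\xi\in\{\pm1\}^m$ has probability proportional to $e^{-|B\xi|^2/2}$, then for all $a,u$,*
$$\mathbb E(a\cdot\xi+u\cdot B\xi)^2\le2|a|^2+|u|^2.\tag{1}$$

Put $\varepsilon=n^{-22}$. For $\|\beta\|_\infty\le1/2$, define
$$f_\beta(g)=e^{-|g|^2/2}\prod_r\cos(b_r\cdot g+\beta_r).$$
Expanding the cosines into exponentials shows that
$$\mathbb E\cos(\beta\cdot\xi)=\int f_\beta\Big/\int f_0,\qquad \int f_0>0.$$
The zeros of the cosines cut space into convex chambers
$$K_k^\beta=\{g:|b_r\cdot g+\beta_r-\pi k_r|<\pi/2\text{ for all }r\},\qquad k\in\mathbb Z^m.$$
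Let $I=\int_{K_0^0}f_0$. Let $M_k$ be the supremum of $|f_\beta|$ on $K_k^\beta$, or zero if the chamber is empty.

**Step 1: One chamber.** We use
$$\cos(x+y)\cos(x-y)=\cos^2x\cos^2y-\sin^2x\sin^2y\le\cos^2x\cos^2y.$$
If $g,g'\in K_k^\beta$, then $(g-g')/2\in K_0^0$, and corresponding cosines at $g$ and $g'$ have the same sign. Therefore
$$|f_\beta(g)f_\beta(g')|\le f_\beta\big(\tfrac{g+g'}2\big)^2f_0\big(\tfrac{g-g'}2\big)^2\le M_k^2f_0\big(\tfrac{g-g'}2\big)^2.$$
Apply Prékopa–Leindler to $|f_\beta|\mathbf 1_{K_k^\beta}$, its reflection through the origin, and $M_kf_0\mathbf 1_{K_0^0}$. This gives $\int_{K_k^\beta}|f_\beta|\le M_kI$.

**Step 2: Summing over chambers.** Give each $g$ a code as follows. Start with $g'=0$. While some $r$ has $|b_r\cdot(g-g')|>1/4$, take the first such $r$ and add $\pm b_r/(4\eta)$ to $g'$, using the sign of that inner product. The code is the sequence of signed indices.

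Each update reduces $|g-g'|^2$ by at least $1/(16\eta)$. A point whose code has length $j$ therefore satisfies
$$e^{-|g|^2/2}\le e^{-j/(32\eta)}=n^{-25j}.$$
There are at most $(2n)^j$ codes of length $j$. Points with the empty code lie in $K_0^\beta$.

Among points with a given code, each angle $b_r\cdot g+\beta_r$ stays in an interval of length $1/2$. Split this interval at the zeros of the cosine, and sum the suprema of $|\cos|$ over the pieces. The sum is at most $1$: there is either one piece, or two pieces whose suprema are at most $1/2$ each. Multiplying over $r$ shows that one code of length $j$ contributes at most $n^{-25j}$ to $\sum_kM_k$. Thus
$$\sum_{k\ne0}M_k\le\sum_{j\ge1}(2n^{-24})^j\le\varepsilon.$$
With Step 1, this gives
$$\Big|\int f_\beta-\int_{K_0^\beta}f_\beta\Big|\le\varepsilon I.\tag{2}$$

**Step 3: The central chamber.** The density $f_0\mathbf 1_{K_0^0}/I$ is a standard Gaussian density times an even log-concave function. By Prékopa–Leindler, each one-dimensional marginal has the same form. An even log-concave function on the line is nonincreasing in absolute value, so these marginals have tails no larger than Gaussian tails. Hence the set $G=\{g:|b_r\cdot g|\le1/4\text{ for all }r\}$ satisfies
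$$\int_Gf_0\ge(1-2n^{-24})I\ge(1-\varepsilon)I.$$

Suppose $\beta=a+B^\top u$ and $\|a\|_\infty\le1/4$. Translating by $u$ gives
$$\int_{K_0^\beta}f_\beta\ge\int_Ge^{-|g-u|^2/2}\prod_r\cos(b_r\cdot g+a_r)\,dg.$$
Since $(\ln\cos)''\ge-4/3$ on $[-1/2,1/2]$, for $|x|\le1/4$ we have
$$\sqrt{\cos(x+a_r)\cos(x-a_r)}\ge e^{-2a_r^2/3}\cos x.$$
Pair $g$ with $-g$ and use the arithmetic–geometric mean inequality. With $q=\frac43|a|^2+|u|^2$, the last integral is at least $e^{-q/2}(1-\varepsilon)I$. Applying (2) at both $\beta$ and $0$, we conclude for $q\le1$ that
$$\mathbb E\cos(a\cdot\xi+u\cdot B\xi)\ge1-q/2-3\varepsilon.\tag{3}$$

**Step 4: Second moments.** Now let $|a|^2+|u|^2=1$ and $X=a\cdot\xi+u\cdot B\xi$, so that $|X|\le2n$. For $t=\varepsilon^{1/4}$, the pair $(ta,tu)$ meets the conditions of (3). Using $\cos y\le1-y^2/2+y^4/24$, we obtain
$$\mathbb EX^2\le\tfrac43|a|^2+|u|^2+t^2\big(6+\tfrac43n^4\big).$$
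The last term is at most $\delta:=1/(6n)$. By homogeneity, for all $a,u$,
$$\mathbb EX^2\le\tfrac32|a|^2+(1+\delta)|u|^2.$$
The pair $(a+\delta B^\top u,(1-\delta)u)$ defines the same $X$. Since $|B^\top u|^2\le n|u|^2$, applying the bound to that pair gives
$$\mathbb EX^2\le\tfrac32\big(\tfrac43|a|^2+4\delta^2n|u|^2\big)+(1-\delta)|u|^2=2|a|^2+|u|^2.$$
This proves the claim.

**Step 5: Removing symmetry.** Let $B$ be as in Lemma 3. We show that
$$\Phi(h,y)=e^{-|h|^2}\sum_\xi e^{h\cdot\xi-|y-B\xi|^2/2}$$
is jointly log-concave. The second derivative of $\ln\Phi$ in direction $(a,u)$ is
$$\operatorname{Var}(a\cdot\xi+u\cdot B\xi)-2|a|^2-|u|^2,$$
where $\xi$ has probability proportional to its summand.

Take independent copies $\xi,\xi'$, and let $D$ be the set on which they differ. Condition on $D$ and on their common values outside $D$. The terms linear in $\xi_D$ cancel between the copies, so $\xi_D$ has probability proportional to $e^{-|B_D\xi_D|^2}$. Apply (1) to the matrix $\sqrt2B_D$ and the pair $(a_D,u/\sqrt2)$:
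$$\operatorname{Var}(a\cdot\xi+u\cdot B\xi)=2\,\mathbb E(a_D\cdot\xi_D+u\cdot B_D\xi_D)^2\le4\sum_ra_r^2\Pr(r\in D)+|u|^2.$$
Since $\Pr(r\in D)\le1/2$, the function $\Phi$ is log-concave.

Multiply $\Phi$ by the log-concave function $\varphi(y)$ that defines $L$, and integrate over $y$. This shows that $e^{-|h|^2}\sum_\xi e^{h\cdot\xi}L(B\xi)$ is log-concave in $h$. Differentiating its logarithm twice at $h=0$ proves the lemma. ∎

### Proof of Lemma 4

Treat each group separately. Draw an arc from $\sigma(c)$ to $\tau(c)$ for each card on which the deals differ. Every holder has equal in-degree and out-degree.

We maintain a partition of the arcs into directed trails, starting with single arcs. A trail whose ends coincide is declared a ring and set aside. The other trails are *open*.

For $i=1,\dots,N-1$, match the open trails that end at $i$ uniformly at random with those that start at $i$, and join each matched pair. The two sets have equal size, because joining trails and removing rings preserve balance at every holder.

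After stage $i$, no open trail has an end in $\{1,\dots,i\}$. Hence none remains after stage $N-1$. An open trail has at most one end at $i$, so each stage at most doubles the maximum length. Rings therefore have at most $2^{N-1}$ cards.

The record lists the unordered pairs $\{\sigma(c),\tau(c)\}$ for all cards, and the sets of cards joined at each stage. It contains no directions.

Exchanging the deals on a ring reverses a closed trail, which preserves shapes. Every recorded join still matches an incoming trail with an outgoing one. Conversely, the joins force the direction of a whole ring once the direction of one arc is known. So the inputs compatible with the record are exactly those stated.

At a stage with $2d$ open trails incident to the holder, the recorded matching has probability $1/d!$. The record determines $d$, so this probability is the same for all compatible inputs. ∎

### Proof of Theorem 4

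**Step 1: The form of the range.** A player's hand at an earlier decision consists of her hidden cards and the cards she has played from that decision onward. Thus $S$ and $A$ determine all earlier shapes, menus and coefficients. The observed actions determine the options chosen.

The uniform card rule contributes a constant to the reach probability. The ordered rule forbids the player from holding certain individual cards. Conditioning on the holder of a card is a restriction of the same kind.

Stack the scores of all decisions and divide by $\rho$ from Lemma 2. The result is a constant vector plus $z(\sigma)=\sum_cv_{c,\sigma(c)}$. Here $v_{c,i}$ lists the weights that holder $i$ has placed on $c$, divided by $\rho$. The exposure bound gives
$$|v_{c,i}|^2\le\frac{384c_N}{\ln n}\le\frac1{800\cdot4^N\ln n}.$$
Products and translates of smoothed likelihoods in separate variables are smoothed likelihoods. Applying Lemma 2 to the at most $n^2$ decisions therefore gives a distribution
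$$\nu(\sigma)\propto\mathbf 1\{\sigma\text{ has shape assignment }A\}\prod_c\mathbf 1\{\sigma(c)\in C_c\}\;L(z(\sigma)),\tag{4}$$
where $C_c$ is the set of allowed holders of $c$. Its unnormalized weights are within a factor of $2$ of those of the target distribution.

**Step 2: Sums over cards.** Let $F(\sigma)=\sum_cf_c(\sigma(c))$. We show that every distribution of the form (4) satisfies
$$\operatorname{Var}F\le2^N\sum_c\operatorname{Var}f_c.\tag{5}$$

Draw $\sigma,\tau$ independently from $\nu$, apply Lemma 4, and condition on the record. The compatible pairs are indexed by one sign $\xi_r$ per ring. They satisfy
$$z(\sigma)=\bar z+B\xi,\qquad z(\tau)=\bar z-B\xi,$$
where $\bar z$ is fixed and each column has $|b_r|\le2^{N-1}\max_{c,i}|v_{c,i}|$.

The indicators in (4) equal one for all these pairs. By Lemma 4, the conditional probability of $\xi$ is thus proportional to $L(\bar z+B\xi)L(\bar z-B\xi)$. This is a smoothed likelihood in twice the dimension, with columns $(b_r,-b_r)$ of squared length at most $1/(1600\ln n)$. So Lemma 3 applies. The conditional mean of $\xi$ is zero by symmetry.

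Let $\Delta_c=f_c(\sigma(c))-f_c(\tau(c))$. The sum of $\Delta_c$ over ring $r$ is $a_r\xi_r$, where $a_r$ depends only on the record. Lemma 3 and Cauchy–Schwarz give
$$2\operatorname{Var}F=\mathbb E(a\cdot\xi)^2\le2\,\mathbb E|a|^2\le2^N\sum_c\mathbb E\Delta_c^2=2^{N+1}\sum_c\operatorname{Var}f_c.$$
This is (5).

**Step 3: Arbitrary functions.** Put $k=2^N$. For any $f$, let $f_c=\mathbb E[f\mid\sigma(c)]$. By (5),
$$\sum_c\operatorname{Var}f_c=\operatorname{Cov}\Big(f,\sum_cf_c\Big)\le\Big(k\operatorname{Var}f\sum_c\operatorname{Var}f_c\Big)^{1/2}.$$
Hence $\sum_c\operatorname{Var}f_c\le k\operatorname{Var}f$. When $j$ cards are unrevealed, revealing the holder of a uniformly chosen one therefore retains at least a fraction $1-k/j$ of the variance in expectation.

The form (4) is preserved by this conditioning, so we may iterate. Suppose there are $m>k$ hidden cards, since otherwise the chain mixes in one step. For a uniform $k$-set $R$,
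$$\mathbb E_R\,\mathbb E_\nu\operatorname{Var}(f\mid\sigma\text{ outside }R)\ge\prod_{j=k+1}^m\Big(1-\frac kj\Big)\operatorname{Var}_\nu f=\binom mk^{-1}\operatorname{Var}_\nu f.$$
The left side is the Dirichlet form of the redeal sampler for $\nu$. Its spectral gap is thus at least $n^{-k}$.

**Step 4: Returning to softmax.** The variance is the minimum of $\sum_\sigma\nu(\sigma)(f-h)^2$ over constants $h$. Each expected conditional variance is the same minimum over functions $h$ of the holders outside $R$. Changing the unnormalized weights by factors in $[1/2,2]$ therefore changes the ratio of the Dirichlet form to the variance by at most a factor of $4$. ∎

### Proof of Theorem 1

There are at most $(n+1)^{N\kappa}$ shape assignments. For each assignment $A$, Step 1 of the preceding proof either finds an inconsistency with $S$ or gives the allowed holders of every card. An integral maximum flow then finds a deal of positive probability, or shows that none exists, as in Solinas et al. (2023).

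Scores are polynomially bounded, so every such deal has probability at least $2^{-\mathrm{poly}(n)}$. The redeal sampler is an average of orthogonal projections and hence has nonnegative eigenvalues. By Theorem 4, it comes within $\delta'$ of $\mu_S(\cdot\mid A)$ in $\mathrm{poly}(n,\log(1/\delta'))$ steps. The same holds when some holders are fixed. Polynomially many bits of precision suffice for its transitions.

We estimate $Z_A=P^\pi(S,A)$ by the self-reduction of Jerrum et al. (1986). Take the hidden cards in order, and fix each to its most frequent holder in a batch of conditional samples. With high probability, that holder has conditional probability at least $1/(2N)$. Fresh samples estimate this probability to relative error $\delta/(32n)$.

Once all cards are fixed, $Z_A$ equals the reach probability of the resulting history divided by the product of these conditional probabilities. Polynomially many samples therefore give all $Z_A$ within a factor $1\pm\delta/8$, except with probability $\delta/4$.

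The sum of the estimates approximates $P^\pi(S)$ as required. To generate a history, choose $A$ in proportion to its estimate and run the redeal sampler to error $\delta/4$. The total error is at most $\delta$. ∎
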